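\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bn}{{\bf n}}
\newcommand{\cD}{{\cal D}}
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{A short proof of the Kanatani-Cramer-Rao bound for curve fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chernov and Lesort that the
Kanatani-Cramer-Rao lower bound holds for every differentiable curve
fitting algorithm that is exact on noiseless data. We vary the curve,
let the true points follow it along their normals, and apply the chain
rule. One matrix identity then gives both the bound and the case of
equality. We also deduce their description of statistically efficient
algebraic fits. Its necessity part turns out to require a nondegeneracy
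condition, which we supply.
\end{abstract}

\section{Introduction}

Suppose that points $\bx_1,\ldots,\bx_n\in\R^2$ are measured near an
unknown member of a family of curves $P(\bx;\Theta)=0$, where $P$ is
smooth and $\Theta$ ranges over an open subset of $\R^k$. A fitting
algorithm is a function $\hat\Theta(\bX)$ of the data vector
$\bX=(\bx_1,\ldots,\bx_n)\in\R^{2n}$. We ask how small its covariance
matrix can be, and which algorithms reach the minimum.

The setting is the functional model used by Chernov and Lesort
\cite{CL}. The true points $\bar\bx_i$ are fixed and lie on the curve
with the true parameter $\bar\Theta$. The errors $\bx_i-\bar\bx_i$ are
independent centered normal vectors of one of two kinds:
\begin{itemize}
\item[] {\em Cartesian model}: the $i$th error has covariance
$\sigma^2I$.
\item[] {\em Radial model}: it has covariance $\sigma^2\bn_i\bn_i^T$,
where $\bn_i$ is a unit normal to the true curve at $\bar\bx_i$.
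\end{itemize}
We write
$$
 u_i=\nabla_{\bx}P(\bar\bx_i;\bar\Theta),\qquad
 v_i=\nabla_{\Theta}P(\bar\bx_i;\bar\Theta)
$$
and assume, as in \cite{CL}, that the $u_i$ are nonzero and the $v_i$
span $\R^k$. Equivalently, the matrix
\begin{equation}\label{B}
 B=\sum_{i=1}^n\frac{v_iv_i^T}{\|u_i\|^2}
\end{equation}
is well defined and positive definite.

The main examples of algorithms are the {\em weighted algebraic fits},
which minimize
\begin{equation}\label{F}
 {\cal F}(\Theta)=\sum_{i=1}^n w(\bx_i;\Theta)\,[P(\bx_i;\Theta)]^2 .
\end{equation}
The choice $w=1$ is the simple algebraic fit (AF), and
$w=\|\nabla_{\bx}P\|^{-2}$ is the gradient weighted algebraic fit
(GRAF).

Kanatani \cite{Ka98} proved that $\sigma^2B^{-1}$ is a lower bound for
the covariance of unbiased estimates in the Cartesian model. Practical
fits are usually biased. Chernov and Lesort \cite{CL} showed that the
bound, which they named Kanatani-Cramer-Rao (KCR), persists to the
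leading order in $\sigma$, in both models, under the following
hypothesis.
\medskip

\noindent{\bf Precision assumption}. For all $(\bX,\Theta)$ near
$(\bar\bX,\bar\Theta)$,
\begin{equation}\label{prec}
 P(\bx_1;\Theta)=\cdots=P(\bx_n;\Theta)=0
 \quad\Longrightarrow\quad \hat\Theta(\bX)=\Theta .
\end{equation}

Their proof considers all joint perturbations of the curve and the true
points, a space of dimension $n+k$, and proceeds through seven lemmas.
It determines the structure of all admissible derivatives of
$\hat\Theta$, obtains the inequality by block diagonalizing a
$2k\times2k$ Gram matrix, and treats equality by a separate variational
argument. A later route goes through the constrained Cramer-Rao bound of
Al-Sharadqah and Ho \cite{AH}. As carried out for concentric ellipses in
\cite[Section 3]{AP}, it uses a basis of the same $(n+k)$-dimensional
space, the inverse of a partitioned information matrix, and an identity
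between projections. The bound is also discussed in \cite{AC,Ch10,Ka05}.
(Our comparison is with the arguments in \cite{CL,AP}; we have not
consulted the full texts of \cite{AH,Ch10,Ka05}.)

Here we test the estimate on a single $k$-parameter family of noiseless
samples. The nuisance parameters then never enter, so nothing has to be
classified or eliminated. No block matrix is inverted or diagonalized,
no information inequality is invoked, and the case of equality needs no
argument of its own.

The ingredients are classical. Differentiating a consistency identity
goes back at least to Kallianpur and Rao \cite{KR} and Chiang
\cite{Chi}, and passing to a least favorable subfamily to Stein
\cite{St}. The square that we expand is the one in the textbook proof of
the Gauss-Markov theorem; see \cite{Le} for this Pythagorean view of
information bounds. Normal displacements of the true points also occur
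within the longer arguments, see \cite[Eq.~(A.1)]{CL} and \cite{AP}. Our
point is that they alone prove the theorem.

Section~2 contains that proof. In Section~3 we derive the description of
efficient weights given in \cite{CL} and correct its ``only if'' part.
Section~4 illustrates the results on circles.

\section{Kanatani-Cramer-Rao lower bound}

We keep $n$ fixed and let $\sigma\to0$. Let $\hat\Theta$ satisfy
(\ref{prec}) and be differentiable at $\bar\bX$. Denote its Jacobian
matrix there by $A=(A_1,\ldots,A_n)$, where the $k\times2$ block $A_i$
corresponds to $\bx_i$.

To the first order, the error of the estimate is $A(\bX-\bar\bX)$. In
the Cartesian model this vector has covariance $\sigma^2\cD_1$, where
\begin{equation}\label{D1}
 \cD_1=AA^T=\sum_{i=1}^nA_iA_i^T .
\end{equation}
The radial model gives the same matrix. Indeed, by (\ref{prec}), moving
$\bar\bx_i$ along the true curve does not change the estimate, so $A_i$
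annihilates the tangent vector and $A_i\bn_i\bn_i^T=A_i$. The theorem of
\cite{CL} is a lower bound for $\cD_1$. (The routine passage from
$\cD_1$ to the actual moments of $\hat\Theta$ is given in the Appendix.)

Let $G$ be the $2n\times k$ matrix obtained by stacking the blocks
$$
 G_i=-\frac{u_iv_i^T}{\|u_i\|^2},\qquad i=1,\ldots,n .
$$
By (\ref{B}), $G^TG=B$.
\medskip

\noindent{\bf Theorem (KCR lower bound)}. {\em Put
$\cD_{\min}=B^{-1}$. Then $\cD_1\geq\cD_{\min}$, that is, the difference
is positive semidefinite. Equality holds if and only if $A=B^{-1}G^T$.}
\medskip

{\em Proof}. For $\Theta$ near $\bar\Theta$, slide each true point along
its normal until it meets the curve with parameter $\Theta$; that is,
solve
$$
 P(\bar\bx_i+t_iu_i;\Theta)=0
$$
for $t_i$ near $0$. The implicit function theorem gives a solution with
$t_i(\bar\Theta)=0$ and $\nabla t_i(\bar\Theta)=-v_i/\|u_i\|^2$, so the
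resulting sample $\bX(\Theta)$ has Jacobian matrix $G$ at $\bar\Theta$.
By (\ref{prec}), $\hat\Theta(\bX(\Theta))=\Theta$, and the chain rule
gives $AG=I$. Together with $G^TG=B$, this yields
\begin{equation}\label{square}
\begin{split}
 (A-B^{-1}G^T)(A-B^{-1}G^T)^T&=AA^T-B^{-1}-B^{-1}+B^{-1}\\
 &=\cD_1-\cD_{\min}.
\end{split}
\end{equation}
The left side is positive semidefinite, and it vanishes exactly when
$A=B^{-1}G^T$. \done

The proof applies verbatim to points in $\R^m$. It also covers the
abstract form of the result, the linear algebra theorem of \cite{CL}.
That theorem draws the same conclusions for any $k\times m$ matrices
$A_i$ such that $\sum A_ih_i=r$ whenever $u_i^Th_i+v_i^Tr=0$ for all
$i$. The choice $h_i=G_ir$ gives $AG=I$, and (\ref{square}) applies.

For unequal noise levels $\sigma_i=s_i\sigma$, use (\ref{square}) with
the blocks $s_iA_i$ and $G_i/s_i$. This divides the $i$th term of
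(\ref{B}) by $s_i^2$.

\section{Efficiency of weighted algebraic fits}

We now apply the case of equality to the fit (\ref{F}) with a smooth
weight function. Put
$$
 w_i=w(\bar\bx_i;\bar\Theta),\qquad \rho_i=w_i\|u_i\|^2,\qquad
 H=\sum w_iv_iv_i^T .
$$
We assume that $H$ is invertible, which is automatic for positive
weights. The critical points of (\ref{F}) are the solutions of
\begin{equation}\label{crit}
 \sum_{i=1}^n
 \Big[P\cdot\big(w\,\nabla_\Theta P+\tfrac12P\,\nabla_\Theta w\big)\Big]
 (\bx_i;\Theta)=0 .
\end{equation}
Since $P$ vanishes at the true points, the differential of the left side
at $(\bar\bX,\bar\Theta)$ is $H\,d\Theta+\sum w_iv_iu_i^T\,d\bx_i$. By
the implicit function theorem, for $\bX$ near $\bar\bX$ equation
(\ref{crit}) has a unique solution $\hat\Theta(\bX)$ near $\bar\Theta$.
As in \cite{CL}, this solution is what we mean by the fit. It is smooth,
and
\begin{equation}\label{Ai}
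 A_i=-w_iH^{-1}v_iu_i^T .
\end{equation}
It satisfies (\ref{prec}) by uniqueness, because a curve through all the
data points solves (\ref{crit}). For this fit the matrix (\ref{D1})
becomes
\begin{equation}\label{D2}
 \cD_2=H^{-1}\Big[\sum w_i^2\|u_i\|^2v_iv_i^T\Big]H^{-1}.
\end{equation}
The fit is called {\em efficient} at the given true points if
$\cD_2=\cD_{\min}$.
\medskip

\noindent{\bf Theorem (Efficient weights)}. {\em We have
$\cD_2\geq\cD_{\min}$, with equality if and only if some $k\times k$
matrix $M$ satisfies
\begin{equation}\label{M}
 Mv_i=\rho_iv_i,\qquad i=1,\ldots,n .
\end{equation}
In particular, the weights $w_i={\rm const}/\|u_i\|^2$, and hence the
GRAF, are efficient. If $n>k$ and every $k$ of the $v_i$ are linearly
independent, then no other weights are efficient.}
\medskip

{\em Proof}. The previous theorem gives the inequality. By (\ref{Ai}),
its condition for equality reads $\rho_iH^{-1}v_i=B^{-1}v_i$ for all
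$i$, which is (\ref{M}) with $M=HB^{-1}$. Conversely, (\ref{M}) implies
$MB=H$, so no other $M$ can occur. If all $\rho_i$ equal $c$, then
$M=cI$ satisfies (\ref{M}).

For the last claim, take $j>k$ and write
$v_j=\sum_{i\leq k}\alpha_iv_i$. By the independence assumption, all
$\alpha_i\neq0$. Applying $M-\rho_jI$ gives
$\sum_{i\leq k}\alpha_i(\rho_i-\rho_j)v_i=0$, so $\rho_i=\rho_j$
whenever $i\leq k<j$. \done

In \cite{CL} the necessity of $w_i={\rm const}/\|u_i\|^2$ is asserted
without a further condition on the $v_i$, and in that generality it is
false. For $n=k$ any weights satisfy (\ref{M}), and Section~4 has an
example with $n>k$.

The result is also stated in \cite{CL} for the weight function along the
whole curve, and we can say exactly when that version holds. Write
$v(\bx)=\nabla_\Theta P(\bx;\bar\Theta)$, and let $\Gamma$ be the part
of the true curve where $\nabla_{\bx}P\neq0$ and $v\neq0$. (Points with
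$v=0$ are excluded in \cite{CL}, and their weights do not affect
$\cD_2$.) We say that $\Gamma$ {\em splits} if it is a union of two
nonempty sets $\Gamma'$ and $\Gamma''$ such that the spans $V'$ of
$v(\Gamma')$ and $V''$ of $v(\Gamma'')$ meet only at $0$.
\medskip

\noindent{\bf Corollary}. {\em Let $n>k$ and $w>0$, and suppose that
$\Gamma$ does not split. The fit is efficient for every choice of $n$
true points on $\Gamma$ whose $v_i$ span $\R^k$ if and only if
\begin{equation}\label{wopt}
 w(\bx;\bar\Theta)=
 \frac{c(\bar\Theta)}{\|\nabla_{\bx}P(\bx;\bar\Theta)\|^2}
 \qquad\text{for all }\bx\in\Gamma,
\end{equation}
with $c(\bar\Theta)$ independent of $\bx$.}
\medskip

{\em Proof}. Sufficiency is part of the theorem. For necessity, put
$\rho=w\|\nabla_{\bx}P\|^2$ and fix $k$ points of $\Gamma$ whose $v_i$
form a basis. They determine $M$ in (\ref{M}). Every $\bx\in\Gamma$
belongs to a sample of size $n$ containing these $k$ points, so
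$Mv(\bx)=\rho(\bx)v(\bx)$ with the same $M$. Eigenspaces are linearly
independent. Hence, if $\rho$ were not constant, one of its level sets
and the complement would split $\Gamma$. \done

The hypothesis is mild. In a splitting, $\Gamma'$ and $\Gamma''$ are the
preimages of $V'$ and $V''$ in $\Gamma$, so they are disjoint and
relatively closed. Each connected component of $\Gamma$ therefore lies
in one of them, and no splitting exists if the values of $v$ on some
component span $\R^k$. This covers every connected $\Gamma$. It also
covers every family of polynomials in $\bx$ with $P(\cdot\,;\bar\Theta)$
irreducible, hyperbolas for example. Indeed, if the polynomial
$a^Tv(\bx)$ vanishes on an arc of $\Gamma$, then by B\'ezout's theorem
it is divisible by $P(\cdot\,;\bar\Theta)$. It then vanishes on all of
$\Gamma$, and so $a=0$.

The hypothesis cannot be weakened. If $\Gamma$ splits, take $\rho=1$
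near $\Gamma'$ and $\rho=2$ near $\Gamma''$. Then (\ref{wopt}) fails,
while (\ref{M}) holds for every sample, with $M=I$ on $V'$ and $M=2I$ on
$V''$. This happens for a pair of concentric circles with a known center
and two unknown radii.

\section{Circle fit}

As an example, let $P=(x-a)^2+(y-b)^2-R^2$ and $\Theta=(a,b,R)$. If the
true points have polar angles $\varphi_i$ about the center, then
$$
 u_i=2R\,(\cos\varphi_i,\sin\varphi_i)^T,\qquad v_i=-2R\,g_i,\qquad
 g_i=(\cos\varphi_i,\sin\varphi_i,1)^T .
$$
In the proof of Section~2 the $i$th point moves outward, to the first
order, by $\cos\varphi_i\,\delta a+\sin\varphi_i\,\delta b+\delta R$.
The bound takes the known form \cite{Ka98,CL}
$$
 \cD_{\min}=\Big(\sum g_ig_i^T\Big)^{-1}.
$$
Three distinct points of a circle are never collinear, so their vectors
$g_i$ are independent. Also, $\|u_i\|$ does not depend on $i$. Thus, for
$n\geq4$ distinct true points, a weighted fit is efficient exactly when
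$w_1=\cdots=w_n$. Both the AF and the GRAF have this property.

Now suppose that the radius $R=1$ is known, so that $k=2$. Take the true
center at the origin, the true points $(\pm1,0)$ and $(0,\pm1)$, and
$w=1+y^2$. Then $u_i=-v_i=2\bar\bx_i$, so $B=2I$ and
$H={\rm diag}(8,16)$, and the middle factor in (\ref{D2}) is
${\rm diag}(32,128)$. Hence
$$
 \cD_2=\tfrac12I=\cD_{\min},
$$
although $\rho_i$ takes both values $4$ and $8$. So for a fixed sample
the condition $n>k$ alone does not force gradient weights.

\section*{Appendix}

For completeness we relate $\cD_1$ to the moments of $\hat\Theta$.
Nothing here is used in the proofs above. Some care is needed, since
common estimates have infinite moments \cite{Ch09}. We take $\hat\Theta$
to be as in Section~2, and defined and measurable on all of $\R^{2n}$.
\medskip

\noindent{\bf Lemma}. {\em In both models, for every $a\in\R^k$,
$$
 \liminf_{\sigma\to0}\ \sigma^{-2}\,{\rm Var}(a^T\hat\Theta)
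 \geq a^T\cD_1a,
$$
where the variance is taken to be infinite if there is no second moment.
If, moreover, $\hat\Theta$ is $C^3$ near $\bar\bX$ and its norm is
bounded by a polynomial, then
$$
 E(\hat\Theta)=\bar\Theta+{\cal O}(\sigma^2),\qquad
 {\rm Cov}(\hat\Theta)=\sigma^2\cD_1+{\cal O}(\sigma^4).
$$}

{\em Proof}. Write $\bX=\bar\bX+\sigma Z$, where $Z$ is a centered
normal vector that does not depend on $\sigma$, and put
$Y_\sigma=(\hat\Theta(\bX)-\bar\Theta)/\sigma$. Then $Y_\sigma\to AZ$
pointwise, and $AZ$ has covariance $\cD_1$ by Section~2. If $Y'_\sigma$
is built from an independent copy of $Z$, then
$$
 {\rm Var}(a^TY_\sigma)
 =\tfrac12E\big[(a^TY_\sigma-a^TY'_\sigma)^2\big],
$$
and Fatou's lemma gives the first claim.

Under the additional hypotheses, Taylor's formula near $\bar\bX$ and the
growth bound away from it give
$$
 Y_\sigma=AZ+\sigma Q(Z)+\sigma^2R_\sigma,\qquad
 \|R_\sigma\|\leq K(1+\|Z\|)^p\quad(0<\sigma\leq1),
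$$
where $Q$ is homogeneous quadratic and $K,p$ are constants. The odd
moments of $Z$ vanish, so $E(Y_\sigma)={\cal O}(\sigma)$ and
$E(Y_\sigma Y_\sigma^T)=\cD_1+{\cal O}(\sigma^2)$. Both expansions
follow. \done

\begin{thebibliography}{99}

\bibitem{AC} A. Al-Sharadqah and N. Chernov, Error analysis for circle
fitting algorithms, {\em Electron. J. Stat.} {\bf 3}, 2009, 886--911.

\bibitem{AH} A. Al-Sharadqah and K. C. Ho, Constrained Cram\'er-Rao
lower bound in errors-in-variables (EIV) models: revisited, {\em
Statist. Probab. Lett.} {\bf 135}, 2018, 118--126.

\bibitem{AP} A. Al-Sharadqah and G. Piga, Fitting concentric elliptical
shapes under general model, arXiv:2308.04970, 2023.

\bibitem{Ch09} N. Chernov, Fitting circles to scattered data: parameter
estimates have no moments, arXiv:0907.0429, 2009.

\bibitem{Ch10} N. Chernov, {\em Circular and Linear Regression: Fitting
Circles and Lines by Least Squares}, CRC Press, 2010.

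\bibitem{CL} N. Chernov and C. Lesort, Statistical efficiency of curve
fitting algorithms, {\em Comput. Statist. Data Anal.} {\bf 47}, 2004,
713--728. We refer to the version arXiv:cs/0303015.

\bibitem{Chi} C. L. Chiang, On regular best asymptotically normal
estimates, {\em Ann. Math. Statist.} {\bf 27}, 1956, 336--351.

\bibitem{KR} G. Kallianpur and C. R. Rao, On Fisher's lower bound to
asymptotic variance of a consistent estimate, {\em Sankhy\=a} {\bf 15},
1955, 331--342.

\bibitem{Ka98} K. Kanatani, Cramer-Rao lower bounds for curve fitting,
{\em Graph. Models Image Proc.} {\bf 60}, 1998, 93--99.

\bibitem{Ka05} K. Kanatani, Optimality of maximum likelihood estimation
for geometric fitting and the KCR lower bound, {\em Mem. Fac. Eng.
Okayama Univ.} {\bf 39}, 2005, 63--70.

\bibitem{Le} A. Lenstra, Cram\'er-Rao revisited, {\em Bernoulli} {\bf
11}, 2005, 263--282.

\bibitem{St} C. Stein, Efficient nonparametric testing and estimation,
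{\em Proc. Third Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 1956,
187--195.

\end{thebibliography}

\end{document}
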